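\documentclass[11pt]{article}
\usepackage[T1]{fontenc}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newcommand{\re}{\operatorname{Re}}
\newcommand{\im}{\operatorname{Im}}
\newcommand{\Tr}{\operatorname{Tr}}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\Var}{\operatorname{Var}}
\newcommand{\dd}{\,\mathrm{d}}
\newcommand{\ii}{\mathrm{i}}
\newcommand{\HH}{\mathbb{H}}
\newcommand{\Lor}{\mathcal{L}_{\mathrm{or}}}
\newcommand{\Liso}{\mathcal{L}_{\mathrm{iso}}}

\title{A critical ratio for the order of cleaned eigenvalues\\ with correlated samples}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Cleaned eigenvalues of a large covariance matrix are routinely forced to keep the order of the sample eigenvalues. We determine when this is correct for correlated samples. We work with the Frobenius loss, in the large-dimensional limit of the Gaussian model with separable correlations. The limiting spectrum of the auto-correlation matrix is assumed gapless, as it is for every stationary invertible ARMA process. Three explicit inequalities then define a critical value $q_*$ of the ratio $q=N/T$. For $q\le q_*$ the optimal shrinkage function is nondecreasing for every population spectrum. For $q>q_*$ it decreases somewhere, for a population with at most three distinct eigenvalues. For exponentially decaying auto-correlations we find $q_*$ exactly; at long correlation time $\tau$ it behaves as $\sqrt{\varphi}/\tau$, where $\varphi$ is the golden ratio. It is finite for every non-white process with a positive Lipschitz spectral density, and zero for fractional long-memory noise and for Student-t samples of finite variance. In VARMA(1,1) models, the best order-preserving estimator can be almost as poor as a multiple of the identity while the unconstrained one is almost exact. Among nontrivial bounded additive free noises, only the semicircle preserves the order for every signal.
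\end{abstract}

\section{Introduction}

Suppose that $N$ quantities are recorded $T$ times, and that the centered records form an $N\times T$ matrix $Y$. A standard first step is to diagonalize the sample covariance matrix,
\begin{equation}
E=\frac1T YY^\top=\sum_{i=1}^N\lambda_i|\lambda_i\rangle\langle\lambda_i| ,
\end{equation}
and to sort its eigenvectors by their eigenvalues. The sorting is meant to rank directions by their true variance. If $C$ is the population covariance matrix, the true variance along the $i$-th direction is
\begin{equation}\label{eq:oracle}
\xi_i=\langle\lambda_i|C|\lambda_i\rangle .
\end{equation}
We ask whether $\xi_i$, averaged over nearby eigenvalues, increases with $\lambda_i$.

Much of applied work assumes that it does. In climatology, one keeps the leading empirical orthogonal functions of a field and discards the others. In neuroscience, the activity of many cells is summarized by its first principal components. In finance, low-risk portfolios are built from the other end of the spectrum. In all these cases $N$ can be comparable to $T$, and consecutive records are correlated.

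We answer the question in the large-dimensional limit of the model of correlated samples studied by Burda and Jarosz \cite{BJ}. Theorem~\ref{th:main} gives a necessary and sufficient condition for the ranking to be right for every $C$, when the auto-correlation spectrum is gapless. The condition takes the form $N/T\le q_*$. Theorems~\ref{th:ar} and~\ref{th:general} locate $q_*$ for the usual models of auto-correlations. Theorem~\ref{th:fail} shows that insisting on the ranking can forfeit almost all that the sample eigenvectors know about $C$. Theorem~\ref{th:add} settles the same question for additive noise.

\section{Order-preserving estimators}

\subsection{Nonlinear shrinkage}

Among matrices that share the eigenvectors of $E$, the one closest to $C$ in the Frobenius norm has the eigenvalues (\ref{eq:oracle}). They are called the \emph{oracle eigenvalues}. Ledoit and P\'ech\'e \cite{LP} showed, for independent samples, that their local averages converge to a \emph{shrinkage function} $\xi(\lambda)$ computable from the limiting sample spectrum. Formulas for general rotationally invariant noise were derived in \cite{BABP}; see also the review \cite{BBP}. Burda and Jarosz \cite{BJ} worked out the case of correlated samples, and their formula, Eq.~(\ref{eq:xi}) below, is our starting point.

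\subsection{Isotonic regression}

We call an estimator \emph{order-preserving} if it equals $f(E)$ for a nondecreasing function $f$, which may depend on the data. The practice of imposing this constraint goes back to Stein \cite{Stein}. For independent Gaussian samples and Stein's loss, Sheena and Takemura \cite{ST} proved that orthogonally invariant estimators which violate it are inadmissible.

The constraint has since been carried well beyond independent, equally weighted samples. Tan and Zohren \cite{TZ} apply isotonic regression to cross-validated eigenvalues of exponentially weighted matrices, and Xie and Johnstone \cite{XJ} use it for variance components. In \cite{BJ} it is the benchmark for auto-correlated data. It wins or ties in two of the three experiments there, and the comparison with shrinkage for higher-order VARMA models is left open.

The closest result on the failure of the ranking known to us is that of Nadakuditi \cite{Nad}. He showed that a signal of low rank can appear in middle components when the noise spectrum consists of several intervals. Here $C$ is arbitrary, and the order breaks although the auto-correlation spectrum is a single interval. We know of no earlier criterion for this. We claim no novelty for the special case of independent samples.

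\section{Random matrix theory for the sandwich model}

\subsection{The model}

As in \cite{BJ}, let
\begin{equation}
Y=\sqrt C\,X\sqrt A ,\qquad N,T\to\infty,\qquad N/T\to q\in(0,\infty),
\end{equation}
where $X$ has independent standard Gaussian entries, and $C$ and the \emph{auto-correlation matrix} $A$ are positive definite. The eigenvalues of $C$ stay in an interval $[c_-,c_+]\subset(0,\infty)$, and their distribution tends to a measure $\mu$. The phrase ``every $\mu$'' will mean every probability measure with compact support in $(0,\infty)$. The eigenvalue distribution of $A$ tends to a probability measure $\nu$ on $(0,\infty)$ with mean one. For a stationary process, Szeg\H{o}'s theorem identifies $\nu$ with the distribution of the values of the spectral density.

We call $\nu$ \emph{gapless} if
\begin{equation}\label{eq:gapless}
\int\frac{\dd\nu(a)}{(a-w)^2}=\infty
\end{equation}
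for every $w$ in the interior of the convex hull of its support, and likewise for $\mu$. A point mass is gapless. A Lipschitz spectral density also gives a gapless $\nu$, because $\nu$ then dominates a multiple of the Lebesgue measure on the range of that density.

\subsection{The generalized Mar\v{c}enko-Pastur equation}

Let $\HH$ be the upper half-plane, and put
\begin{equation}
\psi(x)=\int\frac{ax}{1-ax}\dd\nu(a),\qquad \phi(x)=\frac{\psi(x)}x .
\end{equation}
Both functions map $\HH$ into itself. The first is the $\psi$-transform of $A$, whose inverse is the $\chi$-transform used in \cite{BJ}.

We take the following facts from the literature \cite{Zhang,PS,CH}; see also \cite{BJW}. For $\im z<0$, the system
\begin{equation}\label{eq:system}
zxy=\psi(x)=q\int\frac{cy}{1-cy}\dd\mu(c)
\end{equation}
has exactly one solution with $x,y\in\HH$. We write $u=zxy$. Almost surely, the measures $\frac1N\sum_i\delta_{\lambda_i}$ and $\frac1N\sum_i\xi_i\delta_{\lambda_i}$ converge weakly to deterministic measures $\rho$ and $\xi\rho$, where $c_-\le\xi\le c_+$ and
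\begin{equation}\label{eq:transforms}
u(z)=q\int\frac{\lambda\dd\rho(\lambda)}{z-\lambda},\qquad
x(z)=q\int\frac{\xi(\lambda)\dd\rho(\lambda)}{z-\lambda}.
\end{equation}
The measure $\rho$ is absolutely continuous on $(0,\infty)$, and $\rho(\{0\})=\max(0,1-1/q)$. (For unbounded $A$, convergence follows from the bounded case by truncating $A$, which changes $E$ by a matrix of small relative rank.)

\subsection{The bulk and the shrinkage formula}

Define the \emph{bulk} $\mathcal B$ as the set of $\lambda>0$ for which (\ref{eq:system}) with $z=\lambda$ has a solution $x,y\in\HH$.

Eliminating $y=\phi(x)/\lambda$ turns (\ref{eq:system}) into a fixed-point equation for a holomorphic self-map of $\HH$. This map is not the identity, since it has a finite limit at $\ii\infty$. By the Schwarz lemma it has at most one fixed point, and its derivative there is not $1$. The solution therefore continues analytically to complex $z$ near $\lambda$, and by uniqueness it agrees with (\ref{eq:transforms}) when $\im z<0$.

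It follows that $\mathcal B$ is open, that $\rho$ has the positive density $\im u/(\pi q\lambda)$ on it, and that
\begin{equation}\label{eq:xi}
\xi(\lambda)=\lambda\,\frac{\im x}{\im u},\qquad\lambda\in\mathcal B .
\end{equation}
This is the formula of \cite{BJ}. Conversely, at almost every $\lambda>0$ where $\rho$ has positive density, the boundary value of $x$ exists and lies in $\HH$, so $\lambda\in\mathcal B$. Thus $\mathcal B$ carries all the mass of $\rho$ in $(0,\infty)$.

\subsection{The price of order}

For a bounded measurable function $f$, put
\begin{equation}\label{eq:loss}
\mathcal L(f)=\int c^2\dd\mu-2\int f\xi\dd\rho+\int f^2\dd\rho
=\Lor+\int(f-\xi)^2\dd\rho ,
\end{equation}
where $\Lor=\mathcal L(\xi)$. For continuous $f$ this is the limit of $\frac1N\Tr(f(E)-C)^2$, so fixed continuous shrinkage functions come arbitrarily close to $\Lor$. Let $\Liso$ be the infimum of $\mathcal L(f)$ over nondecreasing $f$. Then, almost surely,
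\begin{equation}\label{eq:iso}
\min_{f\ \mathrm{nondecreasing}}\frac1N\Tr\big(f(E)-C\big)^2\longrightarrow\Liso .
\end{equation}

To see this, restrict $f$ to values in $[c_-,c_+]$. The only possible atom of $\rho$ is at zero, and the fraction of zero eigenvalues of $E$ converges to its mass. Since $\xi_i\le c_+$, the weighted mass at zero converges too. Both empirical distribution functions therefore converge uniformly. Integration by parts then gives convergence of the loss, uniformly over such $f$.

So $\Liso$ is a lower bound for every order-preserving estimator, even one that is told $C$. It equals $\Lor$ exactly when $\xi$ is nondecreasing $\rho$-almost everywhere.

\section{Order of eigenvalues for correlated samples}

\subsection{The critical ratio}

For $x\in\HH$, define
\begin{equation}\label{eq:defs}
h=\frac{\im\psi(x)}{\im x},\qquad
\omega=\frac{\phi(x)}h,\qquad
Q=\int\left|\frac{ax}{1-ax}\right|^2\dd\nu(a).
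\end{equation}
Where $\psi'(x)\ne0$, define also $\Delta=1-h/\psi'(x)$ and
\begin{equation}\label{eq:L}
L_1=\re\Delta,\qquad L_2=-\re(\omega\Delta),\qquad
L_3=\re\frac{\omega-\bar\omega-\omega\Delta}{hx}.
\end{equation}
None of these quantities involves $\mu$ or $q$. Our criterion reads
\begin{equation}\label{eq:crit}
\begin{gathered}
L_1\ge0,\qquad L_2\ge0,\qquad L_2+(q-Q)L_3\ge0\\
\text{at every $x\in\HH$ with $Q(x)<q$ and $\psi'(x)\neq0$.}
\end{gathered}
\end{equation}

If it holds for $q$, it holds for any $q'<q$, because the third expression at $q'$ is a convex combination of the second one and the third one at $q$. If it holds for all $q'<q$, it holds for $q$ by continuity. Hence there is a \emph{critical ratio} $q_*\in[0,\infty]$, depending only on $\nu$, such that (\ref{eq:crit}) is equivalent to $q\le q_*$.

\begin{theorem}\label{th:main}
Let $\nu$ be gapless.
\begin{enumerate}
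\item[(a)] If $q\le q_*$, then for every $\mu$ the function $\xi$ is nondecreasing on $\mathcal B$, with the point $0$ included when $q>1$. In particular, $\Liso=\Lor$.
\item[(b)] If $q>q_*$, there is a $\mu$ with at most three atoms for which $\xi$ is strictly decreasing on an interval in $\mathcal B$. In particular, $\Liso>\Lor$.
\end{enumerate}
\end{theorem}

The difficulty is that $\xi$ depends on all of $\mu$ through the implicit system (\ref{eq:system}). We shall fix the point $x$ instead, and describe all the measures $\mu$ that lead to it. The slope of $\xi$ will then depend on $\mu$ through two real numbers only, and its sign will be that of an affine function of them.

\subsection{Reducing the population spectrum to two numbers}
\label{ss:reduce}

Fix $x\in\HH$, and write $u=\psi(x)$, $\eta=\im\omega>0$ and $M=\im u/\eta$. We first note that
\begin{equation}\label{eq:identities}
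\frac u\omega=hx=M(1-\bar\omega),\qquad Q=M|1-\omega|^2,\qquad M|\omega|^2\le1 .
\end{equation}
Indeed, a complex number $w$ is determined by $\im w$ and $\im(\omega w)$. Both of these equal $\im u$, for $w=hx$ and for $w=M(1-\bar\omega)$. Next,
\[
M|1-\omega|^2=\frac{h^2|x|^2}M=|x|^2\,\frac{\im\phi}{\im x}=Q .
\]
Finally, $|u|^2=M|\omega|^2Q$, while $|u|^2\le Q$ by the Cauchy-Schwarz inequality.

Suppose now that $x=x(\lambda)$ for some $\mu$ and some $\lambda\in\mathcal B$. Then $\xi(\lambda)=\lambda/h$ and $y=\omega/\xi(\lambda)$. In the variable $r=\xi(\lambda)/c$, the system (\ref{eq:system}) says that
\begin{equation}\label{eq:r}
M(1-\bar\omega)=q\int\frac{\dd\mu}{r-\omega}=q\int\frac{r-\bar\omega}{|r-\omega|^2}\dd\mu .
\end{equation}
Comparing imaginary and real parts, we see that
\begin{equation}
\langle f\rangle=\frac qM\int\frac{f(r)}{|r-\omega|^2}\dd\mu
\end{equation}
defines a probability law for $r$, with $\langle r\rangle=1$. Its variance $v$ is fixed by
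\begin{equation}\label{eq:v}
q=M\langle|r-\omega|^2\rangle=Q+Mv .
\end{equation}
In particular $Q\le q$, with equality only when $\mu$ is a point mass.

This construction can be reversed. Let $Q(x)\le q$, and take any law of $r$ with compact support in $(0,\infty)$, mean $1$ and variance $(q-Q)/M$. Reweight it by $M|r-\omega|^2/q$, and let $\mu$ be the resulting law of $1/r$. Then (\ref{eq:system}) holds with $z=h$, $y=\omega$ and the given $x$.

The slope of $\xi$ will involve this law only through
\begin{equation}
G=\Big\langle\frac r{r-\omega}\Big\rangle,\qquad V=1-\omega-\frac1G .
\end{equation}
The possible values of $V$ are found by one step of a continued fraction expansion, a classical device in moment problems \cite{KN}.

\begin{lemma}\label{lem:range}
If $v>0$, then
\begin{equation}\label{eq:tb}
\frac vV=\frac t\omega-(1+b)\qquad\text{for some } t>0,\ b\ge0 .
\end{equation}
Every such pair $(t,b)$ arises from a law of mean $1$ and variance $v$ with at most three atoms, and with two atoms if $b=0$.
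\end{lemma}

\begin{proof}
Keep the law of $r$ fixed, and regard $G$ and $V$ as functions of $\omega$. Then $G$ is the Stieltjes transform of that law reweighted by $r$, which is a probability measure with mean $1+v$. The Nevanlinna representation gives
\[
\frac1{G(\omega)}=1+v-\omega-\int\frac{\dd\varsigma(s)}{s-\omega},
\]
with a finite positive measure $\varsigma$ of compact support in $(0,\infty)$. Since $G(0)=1$, we have $\int s^{-1}\dd\varsigma=v$. Therefore
\begin{equation}\label{eq:V}
V(\omega)=v\int\frac\omega{s-\omega}\dd\varpi(s),
\end{equation}
where $\dd\varpi=\dd\varsigma/(vs)$ is a probability measure.

Conversely, start from a probability measure $\varpi$ with $k$ atoms in $(0,\infty)$. Define $V$ by (\ref{eq:V}), and put $1/G=1-\omega-V$. This rational function maps $\HH$ to $-\HH$ and equals $1+v-\omega+o(1)$ at infinity. So $G$ is the Stieltjes transform of a probability measure with $k+1$ atoms and mean $1+v$. The atoms are positive, because $1/G\ge1$ on $(-\infty,0]$. As $G(0)=1$, dividing this measure by $r$ gives a probability law with mean $1$ and variance $v$.

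For fixed $\omega\in\HH$, the points $\omega/(s-\omega)$ with $s>0$ form an open circular arc in $\HH$ from $-1$ to $0$. Its convex hull consists of the points
\[
\frac1{1+b}\,\frac{\omega}{s-\omega},\qquad s>0,\ b\ge0 .
\]
Each of them lies on the arc or on a horizontal chord of it, and so is an average of at most two points of the arc. Taking reciprocals gives (\ref{eq:tb}) with $t=(1+b)s$.
\end{proof}

\subsection{The slope formula}

\begin{lemma}\label{lem:slope}
Let $\mu$ not be a point mass, let $\lambda\in\mathcal B$, and assume $\psi'(x(\lambda))\ne0$. Then the number
\[
K=\frac{\omega\Delta}V+\frac{2\ii\eta-\omega\Delta}{1-\bar\omega}
\]
is nonzero, and
\begin{equation}\label{eq:slope}
\frac{\mathrm d\log\xi}{\mathrm d\log\lambda}=2\re\frac1K
=\frac2{v|K|^2}\Big[tL_1+(1+b)L_2+(q-Q)L_3\Big].
\end{equation}
\end{lemma}

\begin{proof}
Let a dot denote the derivative in $\log\lambda$. Differentiating the last expression in (\ref{eq:system}) gives
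\[
\dot u=\frac{\dot y}y\,q\int\frac{r\omega}{(r-\omega)^2}\dd\mu
=\frac{\dot y}y\,M\omega\,(1+2\ii\eta G)
=\frac{\dot y}y\,M\omega\,G\,(1-\bar\omega-V).
\]
Differentiating $u=\psi(x)$ gives $\dot x/x=\omega(1-\Delta)\dot u/u$. We insert both into $1=\dot u/u-\dot x/x-\dot y/y$, and use $u=M\omega(1-\bar\omega)$ and $G(1-\omega-V)=1$. The result is
\[
1=\frac{\dot y}y\,G\,\frac{\omega\Delta(1-\bar\omega-V)+2\ii\eta V}{1-\bar\omega}=\frac{\dot y}y\,GVK .
\]
Hence $K\ne0$, and
\[
\frac{\Delta\dot u}M=\frac{\omega\Delta(1-\bar\omega-V)}{VK}=1-\bar\omega-\frac{2\ii\eta}K .
\]
By (\ref{eq:xi}), and since $h\dot x=(1-\Delta)\dot u$,
\[
\frac{\dot\xi}\xi=1+\frac{\im\dot x}{\im x}-\frac{\im\dot u}{\im u}
=1-\frac{\im(\Delta\dot u)}{M\eta}=2\re\frac1K .
\]
Finally, (\ref{eq:identities}) and (\ref{eq:v}) give $v/(1-\bar\omega)=(q-Q)/(hx)$. Together with (\ref{eq:tb}), this shows that $v\re K$ is the bracket in (\ref{eq:slope}).
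\end{proof}

As a check, take uncorrelated samples, $\nu=\delta_1$. Then $\omega=1-\bar x$ and $\omega\Delta=2\ii\eta$, so $L_1=2\eta^2/|\omega|^2$ and $L_2=L_3=0$. Thus $q_*=\infty$. Two of the three inequalities are equalities in this case, which leaves no margin against correlations.

\subsection{Proof of Theorem~\ref{th:main}}

A slope says nothing about gaps in the sample spectrum, or about the null space of $E$. These are handled by the next two lemmas, proved in Appendix~\ref{app}.

\begin{lemma}\label{lem:connected}
If $\mu$ and $\nu$ are gapless, then $\mathcal B$ is an interval. At any endpoint of $\mathcal B$ in $(0,\infty)$, the pair $(x,u)$ has a limit point $(x_0,\psi(x_0))$, where $x_0$ is real and $1-ax_0$ has the same strict sign for $\nu$-almost all $a$.
\end{lemma}

\begin{lemma}\label{lem:zero}
If $q>1$, then $\xi(0)\le\xi(\lambda)$ for every $\lambda\in\mathcal B$.
\end{lemma}

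Suppose that $q>q_*$. One of the inequalities (\ref{eq:crit}) fails at some $x$. The bracket in (\ref{eq:slope}) is then negative for a suitable pair $(t,b)$. Take $t$ large if the first inequality fails, $b$ large if the second fails, and $b=0$ with $t$ small if the third fails. Lemma~\ref{lem:range} and the reverse construction of Section~\ref{ss:reduce} produce a $\mu$ with at most three atoms and a point of $\mathcal B$ where $\xi'<0$. This proves (b).

Suppose that $q\le q_*$. If $\mu$ is a point mass, $\xi$ is constant. Otherwise Lemma~\ref{lem:slope} gives $\xi'\ge0$ wherever $\psi'(x(\lambda))\ne0$. The excluded points are isolated, since $x(\lambda)$ is analytic and not locally constant. So $\xi'\ge0$ throughout $\mathcal B$. If $\mu$ is gapless, Lemma~\ref{lem:connected} shows that $\xi$ is nondecreasing on $\mathcal B$.

For general $\mu$, mix it with the uniform law on $[c_-,c_+]$, giving the latter the weight $1/n$. The mixture is gapless. In the matrix model this changes $C$ and $E$ by matrices of rank $O(N/n)$. The Stieltjes transforms of $\rho$ and $\xi\rho$ thus change by $O(1/(n|\im z|))$, and the perturbed measures converge weakly as $n\to\infty$. The inequality
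\begin{equation}\label{eq:cross}
\int f_1\xi\dd\rho\int f_2\dd\rho\le\int f_2\xi\dd\rho\int f_1\dd\rho
\end{equation}
holds for the mixtures whenever $f_1,f_2\ge0$ are continuous with compact supports in $(0,\infty)$, the first lying to the left of the second. It survives the limit. As $\xi$ is continuous on $\mathcal B$, it is nondecreasing there. Lemma~\ref{lem:zero} completes the proof of (a). \qed

\section{Examples}

\subsection{Example 1: Exponentially decaying auto-correlations}

For the main model of \cite{BJ}, the VAR(1) process, the criterion can be solved in closed form.

\begin{theorem}\label{th:ar}
Let $A=A_\tau$ have the entries $e^{-|t-s|/\tau}$, and put $\hat q=q/\sinh(1/\tau)$. The shrinkage function is nondecreasing for every $\mu$ if and only if
\begin{equation}\label{eq:ar}
(\hat q^{\,2}-1)\sqrt{\hat q^{\,2}+1}\le\cosh(1/\tau).
\end{equation}
When (\ref{eq:ar}) fails, the order is already broken by a $\mu$ with two atoms.
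\end{theorem}

As $\tau\to\infty$, equality in (\ref{eq:ar}) becomes $\hat q^{\,4}=\hat q^{\,2}+1$. Hence
\[
q_*\sim\frac1\tau\sqrt{\frac{1+\sqrt5}2}\approx\frac{1.272}\tau .
\]
For $\tau=1$, $3$ and $10$ one finds $q_*\approx1.62$, $0.436$ and $0.128$. The first experiment in \cite{BJ} has $\tau=3$ and $q=1/2$, and so lies beyond the threshold. This means that some $C$ breaks the order there; it need not be the $C$ used in that experiment.

\begin{proof}
Here $\psi(x)=x/\sqrt{1-2\gamma x+x^2}$ with $\gamma=\coth(1/\tau)$ \cite{BJW,BJ}. Put $\sigma=1/\sinh(1/\tau)$ and $g=\cosh(1/\tau)$. We parametrize $x\in\HH$ by $\zeta=\alpha-\ii\theta$, with $\alpha>0$ and $0<\theta<\pi$, through
\[
\frac1x=\sigma w,\qquad w=g+\cosh\zeta,\qquad\frac1u=\sigma\sinh\zeta .
\]
Abbreviate $S=\sinh\alpha$, $H=\cosh\alpha$, $k=\cos\theta$, $n=\sin\theta$, and
\[
P=gH+k,\qquad R=gk+H,\qquad J=S^2+k^2=H^2-n^2 .
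\]
Then $|\sinh\zeta|^2=H^2-k^2$ and $\tanh\zeta=(SH-\ii kn)/J$. Also $w\,\overline{\sinh\zeta}=B$, where $B=SR+\ii nP$. The definitions (\ref{eq:defs}) give
\[
h=\frac{H|w|^2}{S(H^2-k^2)},\qquad
\omega=\frac{SB}{H|w|^2},\qquad
Q=\frac P{\sigma S(H^2-k^2)},
\]
and
\[
\omega(1-\Delta)=\frac{\mathrm d\log x}{\mathrm d\log u}=\frac{\bar B\tanh\zeta}{|w|^2}.
\]
Substituting into (\ref{eq:L}), we obtain
\begin{align*}
L_1&=\frac{n^2}{J|B|^2}\Big[S^2(P^2-R^2)+(H^2+k^2)P^2+2HkPR\Big],\\
L_2&=\frac{n^2}{|w|^2HJ}\,\big(HS^2-gk-Hk^2\big),\\
L_3&=-\frac{n^2}{|w|^2HJ}\cdot\frac{\sigma kS(H^2-k^2)}H .
\end{align*}
Since $P\pm R=(g\pm1)(H\pm k)>0$, we have $|R|<P$, and so $L_1>0$ everywhere. The other two expressions combine, for every real $q$, into
\begin{equation}\label{eq:arthird}
L_2+(q-Q)L_3=\frac{n^2S(H^2-k^2)}{|w|^2H^2J}\,(S-q\sigma k).
\end{equation}
Setting $q=Q$ shows that $L_2$ has the sign of $S-Q\sigma k$. Where $Q<q$, the second inequality of (\ref{eq:crit}) thus follows from the third.

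So the criterion fails exactly when some point has both $\sigma Q<\hat q$ and $S<\hat qk$. This requires $0<k<1$. For such $k$, the quantity $Q$ decreases with $\alpha$, so such a point exists exactly when $\sigma Q<\hat q$ at $S=\hat qk$. At that value of $S$,
\[
\hat qS(H^2-k^2)-P=H\big[kH(\hat q^{\,2}-1)-g\big],\qquad H=\sqrt{1+\hat q^{\,2}k^2}.
\]
This is positive for some $k\in(0,1)$ if and only if (\ref{eq:ar}) fails. In that case the third inequality is violated, so we may take $b=0$, and two atoms suffice.
\end{proof}

\subsection{Example 2: Short memory, long memory and heavy tails}

Write $m_k=\int a^k\dd\nu$.

\begin{theorem}\label{th:general}
Let $\nu$ be gapless.
\begin{enumerate}
\item[(a)] If $\nu$ has bounded support, then $q_*>0$ when $m_3<2m_2^2$, and $q_*=0$ when $m_3>2m_2^2$.
\item[(b)] If the support of $\nu$ is an interval $[a_-,a_+]$ with $0<a_-<a_+<\infty$, on which $\nu$ dominates a positive multiple of the Lebesgue measure, then $q_*<\infty$.
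\item[(c)] If $\nu$ has unbounded support, then $q_*=0$.
\end{enumerate}
\end{theorem}

Part (b) covers every nonconstant, positive, Lipschitz spectral density. Among stationary invertible ARMA processes, therefore, only white noise preserves the order at all ratios $q$. Part (b) also covers exponential weights, $A_{tt}\propto e^{-\kappa t/T}$ with $\kappa>0$.

Part (c) covers fractional noise, with spectral density proportional to $|\sin(\theta/2)|^{-2d}$ for $0<d<1/2$. It also covers independent multivariate Student-t samples with more than two degrees of freedom. For these $A$ is diagonal and $\nu$ is an inverse-gamma law.

For an instance of (a), take $A=(\mathbb I+A_\tau)/2$. Then $m_3-2m_2^2=(\gamma^2-6\gamma-11)/16$, which is positive for $\tau\ge8$. No ratio $N/T$, however small, then guarantees the order for every $C$.

\begin{proof}
(a) The point mass was treated above. For any other $\nu$ we have $m_3>m_2^2$, by the Cauchy-Schwarz inequality. Since
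\[
Q\ge\int\frac{a^2|x|^2}{(1+a|x|)^2}\dd\nu ,
\]
the region $Q<q$ shrinks to the origin as $q\to0$. It always contains all sufficiently small $x\in\HH$. Near the origin use $u$ as the coordinate, with
\[
x=\chi(u)=u-m_2u^2+(2m_2^2-m_3)u^3+\cdots .
\]
Put $F(u)=u/\chi(u)$ and $D=(\chi(u)-\chi(\bar u))/(u-\bar u)=1/h$. Then
\[
\Delta=1-\frac{\chi'(u)}D,\qquad\omega=F(u)D,\qquad
\omega-\bar\omega-\omega\Delta=F(u)\chi'(u)-F(\bar u)D .
\]
The last expression is a power series in $(u,\bar u)$. It vanishes when the first variable is set to zero, so it is divisible by $u$, and hence by $\chi(u)$.

Thus $L_1,L_2,L_3$ are real analytic near $u=0$. They are even in $\beta=\im u$ and vanish at $\beta=0$, so each is $\beta^2$ times an analytic function. Expanding to second order gives, as $u\to0$,
\[
\frac{L_1}{\beta^2}\to2(2m_2^2-m_3),\qquad
\frac{L_2}{\beta^2}\to2(m_3-m_2^2)>0,\qquad
\frac{L_3}{\beta^2}=O(1).
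\]
Both claims follow from (\ref{eq:crit}).

For (b) and (c) we use the level curves $\Gamma_p=\{x\in\HH:Q(x)=p\}$. By Section~\ref{ss:reduce} with $v=0$, the curve $\Gamma_p$ is traced by $x(\lambda)$ for $\mu=\delta_1$ and ratio $p$. By Lemma~\ref{lem:connected}, $\lambda$ runs over an interval. Along the curve, $\lambda=(p+u)/x$ and $\omega=y=u/(p+u)$. Therefore, apart from isolated points,
\[
\mathrm d\log\lambda=\omega\Delta\dd\log u=\Delta\dd\log(p+u).
\]
The first two inequalities of (\ref{eq:crit}) now give
\begin{equation}\label{eq:curves}
p<q_*\quad\Longrightarrow\quad
\text{$|p+u|$ is nondecreasing and $|u|$ is nonincreasing in $\lambda$.}
\end{equation}
Moreover, fix $w$ in the interior of the convex hull of the support of $\nu$. By (\ref{eq:gapless}), the value of $Q$ at $x=1/(w-\ii s)$ decreases from $\infty$ to $0$ as $s$ runs over $(0,\infty)$. So every $\Gamma_p$ contains a point with $\re(1/x)=w$.

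(b) Suppose that $q_*=\infty$. On $\Gamma_p$, the point $1/x$ is within $a_+/\sqrt p$ of $[a_-,a_+]$, and $\lambda$ is bounded. At the upper endpoint of the bulk, Lemma~\ref{lem:connected} gives a real limit point $w_0=1/x_0$ outside $(a_-,a_+)$. For large $p$,
\[
|\psi(x_0)|=\int\frac{a\dd\nu(a)}{|w_0-a|}\ge\mathrm{const}\cdot\log p ,
\]
with a positive constant. By (\ref{eq:curves}), the same bound holds for $|\psi|$ on all of $\Gamma_p$. Letting $p\to\infty$, we find that $\int a\,(w-\ii s-a)^{-1}\dd\nu$ is unbounded as $s\to0$, for every $w\in(a_-,a_+)$. This is impossible, since a Stieltjes transform has finite boundary values almost everywhere.

(c) Suppose that $0<p<q_*$. Take points of $\Gamma_p$ with $\re(1/x)\to\infty$. The functions $ax/(1-ax)$ tend to zero pointwise and are bounded in $L^2(\nu)$. Hence $u\to0$, and $\lambda=(p+u)/x\to\infty$. By (\ref{eq:curves}), $|p+u|\le p$ on the whole curve. So $\im\psi(x)\le Q(x)$ whenever $Q(x)<q_*$. But as $s\to0$, dominated convergence gives
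\[
\im\psi(\ii s)=\int\frac{as\dd\nu}{1+a^2s^2}\sim s,\qquad
Q(\ii s)=\int\frac{a^2s^2\dd\nu}{1+a^2s^2}=o(s),
\]
a contradiction.
\end{proof}

\subsection{Example 3: VARMA(1,1) and the size of the failure}

The best multiple of the identity has loss $\Var\mu$, so that
\[
0\le\Lor\le\Liso\le\Var\mu .
\]
The gap in the middle can fill almost this whole range. It does so for white noise plus a weak, slow VAR(1) component, which is a VARMA(1,1) process. This answers, in the worst case, the question of \cite{BJ} on how VARMA shrinkage compares with isotonic regression.

\begin{theorem}\label{th:fail}
For every $\varepsilon>0$ there exist $\theta\in(0,\varepsilon)$, $\tau>0$, $q>0$ and a measure $\mu$ with support $\{1,2\}$ such that, for $A=(\mathbb I+\theta A_\tau)/(1+\theta)$,
\[
\Lor\le\varepsilon\Var\mu,\qquad\Liso\ge(1-\varepsilon)\Var\mu .
\]
\end{theorem}

The mechanism is simple. The slow component creates spurious large eigenvalues. They are sparse enough to leave the true directions of variance $2$ nearly intact, but numerous enough to outnumber those directions and rank above them.

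\begin{proof}
We use $A=\mathbb I+\theta A_\tau$, since rescaling $A$ does not affect the two losses. Fix $\kappa>0$ and let $\theta\to0$, with
\[
\tau=\theta^{-3},\qquad q=\frac2{\theta\gamma}\sim2\theta^2,\qquad
\mu=(1-p)\delta_1+p\,\delta_2,\qquad p=\kappa\theta .
\]
The spectrum of $A_\tau$ lies below $2\gamma$, so $qa\le5$ on the support of $\nu$ for small $\theta$. Write $a=1+\theta a'$ in the numerator of $\phi(qg)=\int a(1-qag)^{-1}\dd\nu$. The first term contributes $1+O(q)$, and the second is given by the $\psi$-transform of $A_\tau$. Hence
\begin{equation}\label{eq:expand}
\phi(qg)=1+\theta(1-4g)^{-1/2}+o(\theta),\qquad\text{uniformly for }|g|\le\tfrac1{10}.
\end{equation}

Put $\rho_1=(2-\xi)\rho/(1-p)$ and $\rho_2=(\xi-1)\rho/p$. By (\ref{eq:system}) and (\ref{eq:transforms}), these are probability measures with
\[
\int\frac{\dd\rho_j(\lambda)}{z-\lambda}=\frac1{z-j\phi(x(z))},\qquad j=1,2 .
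\]
The loss (\ref{eq:loss}) becomes
\begin{equation}\label{eq:twoloss}
\mathcal L(1+f)=(1-p)\int f^2\dd\rho_1+p\int(1-f)^2\dd\rho_2 .
\end{equation}

For $\im z<-20$ we have $|x/q|\le1/10$, so (\ref{eq:expand}) applies. It shows that $\rho_2\to\delta_2$ weakly and that $x/q\to1/(z-1)$. The mean of $\rho_1$ is $1+\theta$. With $e=\phi(x)-1$, we therefore get
\[
\frac1\theta\int\frac{(\lambda-1)^2}{z-\lambda}\dd\rho_1
=\frac1\theta\,\frac{(z-1)e}{z-1-e}-1
\longrightarrow\Big(1-\frac4{z-1}\Big)^{-1/2}-1
=\int_0^4\frac s{z-1-s}\,\frac{\mathrm ds}{\pi\sqrt{s(4-s)}} .
\]
Thus $\rho_1/\theta$ converges vaguely on $(1,\infty)$ to a measure $\Pi$, whose density at $\lambda=1+s$ is $1/(\pi s\sqrt{s(4-s)})$ for $0<s<4$.

In (\ref{eq:twoloss}), take $f$ to be the indicator of $I=[2-\delta,2+\delta]$, with $0<\delta<1$. Then $\limsup\Lor/p\le\Pi(I)/\kappa$. As $\delta$ is arbitrary, $\Lor/p\to0$.

Now let $f$ be nondecreasing. We may assume that its values lie in $[0,1]$. Then
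\[
\frac{\mathcal L(1+f)}p\ge\frac{(1-p)\rho_1([3,4])}p\,f(3)^2+\rho_2([0,3])\,\big(1-f(3)\big)^2 .
\]
The two coefficients tend to $\Pi([3,4])/\kappa$ and to $1$. Minimizing over $f(3)$ gives
\[
\liminf\frac{\Liso}p\ge\frac{\Pi([3,4])}{\Pi([3,4])+\kappa}.
\]
Since $\Var\mu=p(1-p)$, it remains to choose $\kappa$ small and then $\theta$ small.
\end{proof}

\subsection{A comparison: additive noise}

For a scalar signal in additive noise, any log-concave noise density makes the posterior mean nondecreasing, whatever the prior. This is a consequence of the monotone likelihood ratio property \cite{KR}. Large matrices are far more restrictive.

Let $\mathsf c$ and $\mathsf b$ be free, bounded, self-adjoint elements of a tracial $W^*$-probability space with trace $\tr$. They describe the limit of a signal matrix and of an independent rotationally invariant noise. Let $\rho$ be the law of $\mathsf c+\mathsf b$, and define $\xi$ by $\tr[\mathsf c\,f(\mathsf c+\mathsf b)]=\int f\xi\dd\rho$. This is the optimal shrinkage function of \cite{BABP}.

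\begin{theorem}\label{th:add}
Let $\mathsf b$ not be a scalar. Then $\xi$ is nondecreasing $\rho$-almost everywhere, for every compactly supported law of $\mathsf c$, if and only if $\mathsf b$ has a semicircle law.
\end{theorem}

\begin{proof}
By subordination \cite{Biane98}, there is an analytic map $\Omega:\HH\to\HH$ such that
\[
\tr\big[f(\mathsf c)(z-\mathsf c-\mathsf b)^{-1}\big]=\tr\big[f(\mathsf c)(\Omega(z)-\mathsf c)^{-1}\big]
\]
for all bounded measurable $f$. Let $g(z)=\tr(z-\mathsf c-\mathsf b)^{-1}$.

Sufficiency is a short consequence of Biane's analysis \cite{Biane97}. Let $\mathsf b$ be a centered semicircle of variance $s$. Then $\Omega=z-sg$, the function $g$ is continuous up to the real axis, and $\rho$ is absolutely continuous. The transform of $\xi\rho$ is $\Omega g-1=zg-1-sg^2$, so $\xi(\lambda)=2\re\Omega(\lambda)-\lambda$. Taking imaginary parts in $\Omega=z-sg$ gives $s\tr|\Omega-\mathsf c|^{-2}<1$. Hence $\Omega'=1/(1-s\tr(\Omega-\mathsf c)^{-2})$ has real part above $1/2$ throughout $\HH$, and $\xi$ is nondecreasing.

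For necessity, take $\mathsf c=D(1-\mathsf p)$, where $\mathsf p$ is a projection of trace $1/2$ and $D$ is real. Then $\rho=(\rho_1+\rho_2)/2$ and $\xi\rho=D\rho_2/2$, where the probability measures $\rho_1$ and $\rho_2$ have the transforms $1/\Omega$ and $1/(\Omega-D)$.

Let $\rho_0$ be the law of $\mathsf p\mathsf b\mathsf p$ in the compressed algebra. Its transform $g_0$ has the Nevanlinna representation
\[
\frac1{g_0(z)}=z-\alpha-\int\frac{\dd\varsigma(\lambda)}{z-\lambda}.
\]
The free cumulants of $\rho_0$ are $2^{1-n}\kappa_n(\mathsf b)$ \cite{NS}, so $\rho_0$ is not a point mass. As $D\to\pm\infty$, the Schur complement formula gives $1/\Omega\to g_0$, and therefore
\[
\frac{D^2}{\Omega-D}+D\longrightarrow-\frac1{g_0}.
\]
So $\rho_1\to\rho_0$ and $D^2\rho_2\to\varsigma$ vaguely on the real line.

Let $f_1,f_2\ge0$ be continuous with compact supports, the first to the left of the second. If $\xi$ is nondecreasing, (\ref{eq:cross}) reads
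\[
D\left[\int f_1\dd\rho_2\int f_2\dd\rho_1-\int f_2\dd\rho_2\int f_1\dd\rho_1\right]\le0 .
\]
Multiply by $|D|$ and let $D$ tend to $+\infty$ and to $-\infty$. We obtain
\[
\int f_1\dd\varsigma\int f_2\dd\rho_0=\int f_2\dd\varsigma\int f_1\dd\rho_0 .
\]
As $\rho_0$ is not a point mass, $\varsigma=s\rho_0$ for some $s>0$. Thus $1/g_0=z-\alpha-sg_0$, and $\rho_0$ is a semicircle law. Its free cumulants of order three and higher vanish, and so do those of $\mathsf b$.
\end{proof}

\section{Conclusions}

The central result is the slope formula (\ref{eq:slope}). It reduces a question about all population covariance matrices to three inequalities for the $\psi$-transform of $A$. When the auto-correlation spectrum is gapless, these define a critical ratio. Up to that ratio, the sample eigenvalues rank the true variances correctly and the isotonic constraint costs nothing. Beyond it, there is a $C$ for which every order-preserving estimator loses a fixed amount to the formula of \cite{BJ}. Since $q_*$ does not involve $C$, it can be computed from a model of the auto-correlations before any cleaning is done.

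The results concern the large-dimensional limit, separable correlations and the Frobenius loss. Several questions remain. We have not computed $q_*$ exactly for exponential weights or for higher-order VARMA models, although (\ref{eq:crit}) makes each an explicit problem in two real variables. We have not treated the boundary case $m_3=2m_2^2$. It would also be useful to know how $q_*$ grows when the condition number of $C$ is bounded, and what replaces it when different entities have different auto-correlations.

\appendix

\section{Gaps and the null space}
\label{app}

\begin{proof}[Proof of Lemma~\ref{lem:connected}]
For $\im z<0$ we have the familiar log-determinant identity
\[
q\int\log\Big(1-\frac\lambda z\Big)\dd\rho
=q\int\log(1-cy)\dd\mu+\int\log(1-ax)\dd\nu+zxy ,
\]
with principal logarithms, all of whose arguments lie in the closed lower half-plane. Indeed, by (\ref{eq:system}) the right side is stationary in $x$ and $y$. Both sides thus have the derivative $u/z$, and both vanish as $z\to-\ii\infty$. Taking imaginary parts at a point $\lambda\in\mathcal B$ gives
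\begin{equation}\label{eq:count}
\pi q\,\rho\big((\lambda,\infty)\big)=-q\int\arg(1-cy)\dd\mu-\int\arg(1-ax)\dd\nu-\im u .
\end{equation}
By (\ref{eq:identities}) and (\ref{eq:v}), we also have on $\mathcal B$ the bounds
\begin{equation}\label{eq:L2}
\int\left|\frac{ax}{1-ax}\right|^2\dd\nu\le q,\qquad
q\int\left|\frac{cy}{1-cy}\right|^2\dd\mu=M|\omega|^2\le1,\qquad|u|^2\le q .
\end{equation}

Let $\lambda_0\in(0,\infty)$ be an endpoint of a component of $\mathcal B$, so that $\lambda_0\notin\mathcal B$. Approach it from within that component. The variables $x$ and $y$ stay bounded, for the following reasons. If $x\to\infty$ along a subsequence, then $y=u/(\lambda x)\to0$, and so $\lambda x=q\int c(1-cy)^{-1}\dd\mu$ stays bounded, which is absurd. If $y\to\infty$, then $u\to-q$ and $x\to0$. But $x\to0$ and the first bound in (\ref{eq:L2}) force $u=\psi(x)\to0$, which is again absurd.

Pass to a subsequence with $(x,y)\to(x_0,y_0)$. By (\ref{eq:L2}), $1-ax_0\ne0$ for $\nu$-almost all $a$, and $1-cy_0\ne0$ for $\mu$-almost all $c$. The same bounds give uniform integrability, so (\ref{eq:system}) holds in the limit, with $u\to\psi(x_0)$. If one of $x_0,y_0$ were in $\HH$, then the limit of $u$ would be in $\HH$, and so would the other one. This would mean that $\lambda_0\in\mathcal B$. Hence both are real.

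By Fatou's lemma, (\ref{eq:L2}) holds at $(x_0,y_0)$. Since $\nu$ and $\mu$ are gapless, each of $1-ax_0$ and $1-cy_0$ has a constant strict sign almost everywhere. Passing to the limit in (\ref{eq:count}), we get
\[
q\,\rho\big((\lambda_0,\infty)\big)\in\{0,\ q,\ 1,\ 1+q\}.
\]
But $q\rho((0,\infty))=\min(q,1)$. So either $(\lambda_0,\infty)$ or $(0,\lambda_0)$ has no mass, and $\mathcal B$ lies entirely on one side of $\lambda_0$. As this holds at every such endpoint, $\mathcal B$ is an interval.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:zero}]
Put $k=q-1$, and let $z\to0$ along the imaginary axis in (\ref{eq:transforms}). Then $u\to-1$ and $zx\to k\xi(0)$, so $y\to-1/(k\xi(0))$. By (\ref{eq:system}),
\[
q\int\frac{\dd\mu(c)}{1+k\xi(0)/c}=1 .
\]
The left side is a strictly decreasing function of $\xi(0)$. With $r=\xi(\lambda)/c$ as in Section~\ref{ss:reduce}, it is thus enough to show that $q\int(1+kr)^{-1}\dd\mu\le1$. This is equivalent to
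\begin{equation}\label{eq:goal}
q\int\frac r{1+kr}\dd\mu\ge1 .
\end{equation}

We have $q+u=q\int r(r-\omega)^{-1}\dd\mu$. The Cauchy-Schwarz inequality and (\ref{eq:v}) give
\[
|q+u|^2\le M\langle r(1+kr)\rangle\;q\int\frac{r\dd\mu}{1+kr}
=\big[qM+k(q-Q)\big]\;q\int\frac{r\dd\mu}{1+kr}.
\]
On the other hand, $u=M\omega(1-\bar\omega)$ gives $2\re u=M-Q-M|\omega|^2$ and $|u|^2=QM|\omega|^2$. Therefore
\[
|q+u|^2=qM+(q-Q)\big(q-M|\omega|^2\big)\ge qM+k(q-Q),
\]
because $Q\le q$ and $M|\omega|^2\le1$. The two estimates imply (\ref{eq:goal}).
\end{proof}

\begin{thebibliography}{99}

\bibitem{BJ} Z. Burda and A. Jarosz, \emph{Cleaning large-dimensional covariance matrices for correlated samples}, arXiv:2107.01352.

\bibitem{LP} O. Ledoit and S. P\'ech\'e, \emph{Eigenvectors of some large sample covariance matrix ensembles}, Probab. Theory Related Fields \textbf{151}, 233 (2011).

\bibitem{BABP} J. Bun, R. Allez, J.-P. Bouchaud and M. Potters, \emph{Rotational invariant estimator for general noisy matrices}, IEEE Trans. Inf. Theory \textbf{62}, 7475 (2016).

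\bibitem{BBP} J. Bun, J.-P. Bouchaud and M. Potters, \emph{Cleaning large correlation matrices: tools from random matrix theory}, Phys. Rep. \textbf{666}, 1 (2017).

\bibitem{Stein} C. Stein, \emph{Estimation of a covariance matrix}, Rietz Lecture, IMS Annual Meeting, Atlanta (1975).

\bibitem{ST} Y. Sheena and A. Takemura, \emph{Inadmissibility of non-order-preserving orthogonally invariant estimators of the covariance matrix in the case of Stein's loss}, J. Multivariate Anal. \textbf{41}, 117 (1992).

\bibitem{TZ} V. Tan and S. Zohren, \emph{Estimation of large financial covariances: a cross-validation approach}, arXiv:2012.05757.

\bibitem{XJ} R. Xie and I. M. Johnstone, \emph{Nonparametric shrinkage estimation of high-dimensional variance component matrices}, arXiv:2610.33431.

\bibitem{Nad} R. R. Nadakuditi, \emph{When are the most informative components for inference also the principal components?}, arXiv:1302.1232.

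\bibitem{Zhang} L. Zhang, \emph{Spectral analysis of large dimensional random matrices}, Ph.D. thesis, National University of Singapore (2006).

\bibitem{PS} D. Paul and J. W. Silverstein, \emph{No eigenvalues outside the support of the limiting empirical spectral distribution of a separable covariance matrix}, J. Multivariate Anal. \textbf{100}, 37 (2009).

\bibitem{CH} R. Couillet and W. Hachem, \emph{Analysis of the limiting spectral measure of large random matrices of the separable covariance type}, Random Matrices Theory Appl. \textbf{3}, 1450016 (2014).

\bibitem{BJW} Z. Burda, J. Jurkiewicz and B. Wac{\l}aw, \emph{Spectral moments of correlated Wishart matrices}, Phys. Rev. E \textbf{71}, 026111 (2005).

\bibitem{KN} M. G. Krein and A. A. Nudel'man, \emph{The Markov Moment Problem and Extremal Problems} (American Mathematical Society, 1977).

\bibitem{KR} S. Karlin and H. Rubin, \emph{The theory of decision procedures for distributions with monotone likelihood ratio}, Ann. Math. Statist. \textbf{27}, 272 (1956).

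\bibitem{Biane98} P. Biane, \emph{Processes with free increments}, Math. Z. \textbf{227}, 143 (1998).

\bibitem{Biane97} P. Biane, \emph{On the free convolution with a semi-circular distribution}, Indiana Univ. Math. J. \textbf{46}, 705 (1997).

\bibitem{NS} A. Nica and R. Speicher, \emph{Lectures on the Combinatorics of Free Probability} (Cambridge University Press, 2006), Lecture 14.

\end{thebibliography}

\end{document}
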